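# A short proof of the asymptotic optimality of block-sparse PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Couillet and McKay states that their BlockPCA algorithm asymptotically selects the best union of blocks of variables in a spiked model with correlated samples. We give a short proof that uses no theorem on spiked models. The convexity of the largest eigenvalue in the spike strength yields both the limit of the eigenvector alignment and its monotonicity, and an exchange argument handles the search. The statement needs a correction, since it is false in two degenerate configurations, one at the phase transition and one involving four blocks of equal energy. We prove it in all other cases and give a counterexample for each exception. For uncorrelated samples it holds exactly as printed.

*Keywords:* random matrix theory, sparse PCA, convexity, correlated samples.

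## 1. Introduction

Principal component analysis (PCA) is inconsistent when the number $N$ of variables is comparable to the number $n$ of samples. The leading sample eigenvector then stays at a positive angle from its population counterpart $u$, and below a threshold it becomes orthogonal to $u$ (Baik and Silverstein, 2006; Paul, 2007). Sparse methods reduce this error by discarding variables (Johnstone and Lu, 2009; Yuan and Zhang, 2013). Couillet and McKay (n.d.), hereafter CM, discard whole blocks, chosen by a greedy search on estimated alignments. Their Theorem 1 asserts that this search is asymptotically optimal.

Their proof, the only one we know, has three parts. The limits of the outlier eigenvalue and its eigenvector are imported from Benaych-Georges and Nadakuditi (2011) and Couillet and Hachem (2013). A separate computation with Stieltjes transforms shows that the limiting alignment increases with the spike strength. The search is then asserted to reach the best set of each relevant size.

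We replace the first two parts by one observation. As a function of the spike strength $s$, the largest sample eigenvalue is a maximum of affine functions. If $\rho(s)$ is its limit, it follows that the limiting objective is
$$
s\cdot\rho'(s)\cdot\frac{1+s}{\rho(s)},
$$
and that each of the three factors is nondecreasing. For the third part we give a deterministic exchange argument.

Obtaining an overlap by differentiating an eigenvalue is the classical Hellmann–Feynman device. A rigorous version for spiked models appears in (Bandeira et al., 2024, Theorem 2.9), and the derivative formula for covariance matrices in (Bun et al., 2017). We locate the outlier by the usual rank-one criterion, as in (Benaych-Georges and Nadakuditi, 2011). Noiry (2019) gives another route to these limits, through spectral measures. Exchange arguments are standard for greedy algorithms (Edmonds, 1971).

The argument of CM takes two things for granted: that the alignment vanishes at the threshold, and that the search never skips the optimal size. Each can fail, and the theorem with it, so the unrestricted statement cannot be proved. The first failure comes from the discontinuous transitions studied by Bocchi et al. (2026). Theorem 1 below excludes these two situations. Its proof occupies Sections 3.1–3.3. Sections 3.4, 4 and 6 concern only the exclusions.

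*Notation:* Eigenvalues $\lambda_i(\cdot)$ are in nonincreasing order, $^*$ denotes transposition, and $\|\cdot\|$ is the Euclidean or operator norm. For a vector or data matrix, a subscript $\mathcal I$ denotes restriction to the rows in $\mathcal I$.

## 2. Model and assumptions

We observe
$$
Y=(I_N+\omega uu^*)^{1/2}XT^{1/2},\qquad N/n\to c\in(0,\infty),
$$
where $\omega>0$ is fixed, $u$ is a deterministic unit vector, and $X\in\mathbb R^{N\times n}$ has independent standard Gaussian entries. The matrix $T\succeq0$ is deterministic. Its spectral distribution converges to a compactly supported $\nu\ne\boldsymbol\delta_0$, and $\max_i\operatorname{dist}(\lambda_i(T),\operatorname{supp}\nu)\to0$.

For each of finitely many fixed integers $K$, split $\{1,\dots,N\}$ into $K$ consecutive blocks of equal length. Let $\mathcal K$ be the finite family of nonempty unions of blocks from a single partition. For $\mathcal I\in\mathcal K$, let $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ be the eigenvalues of $Y_{\mathcal I}Y_{\mathcal I}^*/n$ and $\hat u_{\mathcal I}$ its leading unit eigenvector. The *energy* and the objective are
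$$
\Omega_{\mathcal I}=\omega\|u_{\mathcal I}\|^2,\qquad F_{\mathcal I}=\omega|u_{\mathcal I}^*\hat u_{\mathcal I}|^2,
$$
and $\mathcal I_{\rm opt}$ maximizes $F_{\mathcal I}$ over $\mathcal K$. Put
$$
\hat h(x)=\frac1{|\mathcal I|-1}\sum_{i\ge2}\frac{\hat\lambda_i}{x-\hat\lambda_i},\qquad
\tilde\Omega_{\mathcal I}=\frac1{\hat h(\hat\lambda_1)},\qquad
\tilde F_{\mathcal I}=-\frac{1+\hat h(\hat\lambda_1)}{\hat\lambda_1\hat h'(\hat\lambda_1)}. \tag{1}
$$
Given $\varepsilon>0$, we say that $\mathcal I$ *passes* if $\hat\lambda_1-\hat\lambda_2>\varepsilon$. Set $(\hat\Omega_{\mathcal I},\hat F_{\mathcal I})=(\tilde\Omega_{\mathcal I},\tilde F_{\mathcal I})$ if $\mathcal I$ passes, and $(0,0)$ otherwise. These are the estimators (17)–(18) of CM, because $\hat h(x)=-1-x\hat m_{\mathcal I}(x)$ in their notation.

**Algorithm 1** (BlockPCA of CM). For each $K$, start from $\mathcal M=\emptyset$. Repeat the following round as long as some union of blocks strictly containing $\mathcal M$ passes.

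1. Among such unions, list those of smallest size as $\mathcal I^{(1)},\dots,\mathcal I^{(r)}$, in nonincreasing order of $\hat\Omega$.
2. *Visit* $\mathcal I^{(1)}\cup\dots\cup\mathcal I^{(i)}$ for $i=1,\dots,r$, and replace $\mathcal M$ by the last of these sets.

The output $\hat{\mathcal I}_{\rm opt}$ is a visited set with largest $\hat F$, over all $K$. If nothing is visited, the output is $\emptyset$, with $\hat F_\emptyset=0$.

The only random matrix results needed for Theorem 1 concern pure noise. Fix $\mathcal I\in\mathcal K$, and let $p=|\mathcal I|$, $\gamma=\lim p/n$ and $v=u_{\mathcal I}/\|u_{\mathcal I}\|$ (any unit vector if $u_{\mathcal I}=0$). Comparing covariances shows that
$$
Z=n^{-1/2}(I_p+\Omega_{\mathcal I}vv^*)^{-1/2}Y_{\mathcal I}
$$
has the law of $n^{-1/2}X_{\mathcal I}T^{1/2}$. Hence $W=ZZ^*$ satisfies, almost surely,
$$
\frac1p\sum_i\boldsymbol\delta_{\lambda_i(W)}\to\mu\ \text{ weakly},\qquad \|W\|\to b:=\max\operatorname{supp}\mu\in(0,\infty), \tag{2}
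$$
where $\mu$ depends only on $\gamma$ and $\nu$ (Silverstein and Bai, 1995; Bai and Silverstein, 1998).

The coupling between different $n$ is immaterial in (2). Indeed, $\|Z\|$ and averages of Lipschitz functions of its singular values are $O(n^{-1/2})$-Lipschitz in the Gaussian entries, so Gaussian concentration (Ledoux, 2001) and the Borel–Cantelli lemma apply.

## 3. Results

### 3.1. Consistency of the estimators

For $x>b$, let $h(x)=\int\frac{t}{x-t}\,\mu(dt)$. This function is smooth, has negative derivative, and tends to $0$ at infinity. The number $\theta=1/h(b+)$ is the threshold in condition (11) of CM. Define the continuous function
$$
\rho(s)=b\quad(0\le s\le\theta),\qquad \rho(s)=h^{-1}(1/s)\quad(s>\theta),
$$
and, with $\rho'$ denoting the right derivative,
$$
f(s)=s\cdot\rho'(s)\cdot\frac{1+s}{\rho(s)}. \tag{3}
$$
These objects depend on $\mathcal I$ only through $\gamma$. We add a subscript $\mathcal I$ when needed.

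**Proposition 1.** *The function $f$ is nondecreasing, right-continuous, and zero on $[0,\theta)$. On $(\theta,\infty)$ it is positive, continuous and strictly increasing. Almost surely, along every subsequence on which $\Omega_{\mathcal I}$ has a limit $s$,*
$$
\hat\lambda_1-\hat\lambda_2\to\rho(s)-b,\qquad \limsup F_{\mathcal I}\le f(s),
$$
*and, if $s>\theta$,*
$$
F_{\mathcal I}\to f(s),\qquad\tilde F_{\mathcal I}\to f(s),\qquad\tilde\Omega_{\mathcal I}\to s.
$$

*Proof.* For $s\ge0$, let
$$
\ell_n(s)=\lambda_1(Z^*Z+sZ^*vv^*Z)=\max_{\|a\|=1}\big\{\|Za\|^2+s|v^*Za|^2\big\}, \tag{4}
$$
so that $\hat\lambda_1=\ell_n(\Omega_{\mathcal I})$. The function $\ell_n$ is convex and nondecreasing. Since $|v^*Za|\le\|Za\|$, the ratio $\ell_n(s)/(1+s)$ is nonincreasing.

*The eigenvalue.* For $x>\|W\|$, we have $\ell_n(s)<x$ if and only if $sZ^*vv^*Z\prec x-Z^*Z$, that is,
$$
s\,v^*W(x-W)^{-1}v<1. \tag{5}
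$$
The law of $W$ is rotation invariant, so $v$ may be treated as uniform on the sphere and independent of $W$. Concentration on the sphere (Ledoux, 2001) gives $v^*g(W)v-p^{-1}\operatorname{tr}g(W)\to0$ almost surely for each bounded continuous $g$. With (2), this shows that almost surely $v^*W(x-W)^{-1}v\to h(x)$ for all rational $x>b$. The rest of the proof is deterministic.

By (5) and $\ell_n\ge\|W\|$, we have $\ell_n\to\rho$ pointwise, and by monotonicity locally uniformly. Hence $\hat\lambda_1\to\rho(s)$ when $\Omega_{\mathcal I}\to s$. Also, $\rho$ is convex and $\rho(s)/(1+s)$ is nonincreasing. The three factors in (3) are therefore nondecreasing and right-continuous. They are positive and continuous on $(\theta,\infty)$, and the first is strictly increasing. This gives the properties of $f$.

*The eigenvector.* Let $a$ attain the maximum in (4) at $\Omega_{\mathcal I}$, and put $d_n=|v^*Za|^2$. We may take $\hat u_{\mathcal I}=\hat\lambda_1^{-1/2}(I_p+\Omega_{\mathcal I}vv^*)^{1/2}Za$, so
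$$
F_{\mathcal I}=\Omega_{\mathcal I}\cdot d_n\cdot\frac{1+\Omega_{\mathcal I}}{\hat\lambda_1}.
$$
By (4), $\ell_n(t)\ge\ell_n(\Omega_{\mathcal I})+(t-\Omega_{\mathcal I})d_n$ for all $t\ge0$. Every limit point $d$ of the bounded sequence $d_n$ thus satisfies $\rho(t)\ge\rho(s)+(t-s)d$. Hence $d\le\rho'(s)$, with equality if $s>\theta$, where $\rho$ is differentiable. Both claims about $F_{\mathcal I}$ follow.

*The estimators.* Rank-one interlacing gives $\lambda_i(W)\le\hat\lambda_i\le\lambda_{i-1}(W)$ for $i\ge2$. By (2), $\hat\lambda_2\to b$, and $\hat h\to h$, $\hat h'\to h'$ locally uniformly on $(b,\infty)$. For $s>\theta$ we have $h(\rho(s))=1/s$, and so $h'(\rho(s))\rho'(s)=-1/s^2$. Substitution in (1) gives $\tilde\Omega_{\mathcal I}\to s$ and $\tilde F_{\mathcal I}\to f(s)$. ∎

### 3.2. Reaching the best index sets

Fix $K$. In this subsection a union is viewed as a set of blocks, and $|\cdot|$ counts blocks. Give block $i$ a weight $w_i$, and put $w(\mathcal I)=\sum_{i\in\mathcal I}w_i$.

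A set is *heaviest* if it maximizes $w$ among sets of its size. Equivalently, no block outside it is strictly heavier than a block inside it. A set is *tied* if three blocks inside it and one block outside it all have the same weight. Among the heaviest sets of a given size, either all are tied or none is.

**Lemma 1** (Exchange). *Suppose that, whenever $|\mathcal I|=|\mathcal J|$,*
$$
\mathcal I\text{ passes and }w(\mathcal J)>w(\mathcal I)\quad\Longrightarrow\quad\mathcal J\text{ passes and }\hat\Omega_{\mathcal J}>\hat\Omega_{\mathcal I}. \tag{6}
$$
*If the heaviest sets of size $k$ pass and are not tied, then Algorithm 1 visits one of them.*

*Proof.* Take a listed set and exchange one of its blocks outside $\mathcal M$ for a strictly heavier block not in the set. By (6), the result occurs earlier in the same list.

Every visited set $\mathcal U$ is heaviest. Indeed, assume by induction that $\mathcal M$ is, and suppose $w_i>w_j$ with $i\notin\mathcal U$, $j\in\mathcal U$. Then $j\notin\mathcal M$. Exchanging $j$ for $i$ in one of the listed sets forming $\mathcal U$ shows that $i\in\mathcal U$, a contradiction.

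While $|\mathcal M|<k$, the set $\mathcal M$ extends to a heaviest set of size $k$, which passes. So another round takes place, and its listed sets have size at most $k$. If size $k$ is never visited, some listed set $\mathcal I$ must therefore take the search from $\mathcal U$ to $\mathcal U\cup\mathcal I$ with
$$
|\mathcal U|<k<|\mathcal U\cup\mathcal I|.
$$
Since $|\mathcal I|\le k$, this set is not first in its list. Thus $\mathcal U$ contains a set of the same list, and $|\mathcal U\setminus\mathcal I|\ge|\mathcal I\setminus\mathcal U|\ge2$.

Let $i\in\mathcal U\setminus\mathcal I$ and $j\in\mathcal I\setminus\mathcal U$. Then $w_i\ge w_j$, as $\mathcal U$ is heaviest. If $w_i>w_j$, exchanging $j$ for $i$ in $\mathcal I$ would give an earlier listed set not contained in $\mathcal U$, which is impossible. So all blocks of $\mathcal U\triangle\mathcal I$ have the same weight. Every set of size $k$ between $\mathcal U$ and $\mathcal U\cup\mathcal I$ is then heaviest and tied, contrary to the hypothesis. ∎

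### 3.3. Optimality of the BlockPCA algorithm

The energies need not converge. Call any limit point $w$ of the bounded sequence $(\Omega_{\mathcal I})_{\mathcal I\in\mathcal K}$ a *profile*. It is additive over blocks, so it provides weights for each partition. Given $w$, a set $\mathcal I$ is *optimal* if it maximizes $f_{\mathcal I}(w(\mathcal I))$ over $\mathcal K$. It is *critical* if $w(\mathcal I)=\theta_{\mathcal I}$, and *supercritical* if $w(\mathcal I)>\theta_{\mathcal I}$. The two exclusions are as follows.

**(A)** No profile has an optimal set that is critical.

**(B)** Every profile has an optimal set that is not tied, in some partition of which it is a union.

**Theorem 1** (Asymptotic optimality). *Assume, as CM do, that some union lies above its threshold:*
$$
\liminf_n\max_{\mathcal I\in\mathcal K}(\Omega_{\mathcal I}-\theta_{\mathcal I})>0. \tag{7}
$$
*Assume also (A). For every sufficiently small $\varepsilon>0$, the following hold almost surely.*

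*(i) Under (B), $\hat F_{\hat{\mathcal I}_{\rm opt}}-F_{\mathcal I_{\rm opt}}\to0$, and also $F_{\hat{\mathcal I}_{\rm opt}}-F_{\mathcal I_{\rm opt}}\to0$.*

*(ii) If, for some $\eta>0$, $F_{\mathcal I_{\rm opt}}>\max_{\mathcal I\ne\mathcal I_{\rm opt}}F_{\mathcal I}+\eta$ for all large $n$, then (B) is automatic and $\hat{\mathcal I}_{\rm opt}=\mathcal I_{\rm opt}$ for all large $n$.*

*Proof.* By (7), each profile has a positive optimal value. By (A), its optimal sets are then supercritical.

*Choice of $\varepsilon$.* Let $\varepsilon_0$ be the infimum of $\rho_{\mathcal I}(w(\mathcal I))-b_{\mathcal I}$ over all profiles and their optimal sets. Suppose $\varepsilon_0=0$. The profiles form a compact set, so there are profiles $w^j\to w$ with a common optimal set $\mathcal I$ and $w^j(\mathcal I)\downarrow\theta_{\mathcal I}$. If $\mathcal J$ is optimal for $w$, the continuity properties in Proposition 1 give
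$$
f_{\mathcal I}(\theta_{\mathcal I})=\lim_jf_{\mathcal I}(w^j(\mathcal I))\ge\lim_jf_{\mathcal J}(w^j(\mathcal J))=f_{\mathcal J}(w(\mathcal J)).
$$
Thus $\mathcal I$ is optimal and critical for $w$, contradicting (A). Fix $\varepsilon\in(0,\varepsilon_0)$.

*Passing to a profile.* Fix an outcome for which Proposition 1 holds for every $\mathcal I\in\mathcal K$. By compactness, it suffices to prove the conclusions along any subsequence on which the energies converge to a profile $w$. Let $f^*$ be its optimal value. By Proposition 1:

- every optimal set eventually passes and has $F_{\mathcal I}\to f^*$ and $\hat F_{\mathcal I}\to f^*$;
- every other set has $\limsup F_{\mathcal I}<f^*$ and $\limsup\hat F_{\mathcal I}<f^*$. Here we use that a set which is not supercritical eventually fails to pass.

Moreover, (6) holds eventually. To see this, suppose that $\mathcal I$ passes infinitely often and that $\mathcal J$ is strictly heavier and of the same size. Then $\rho(w(\mathcal J))-b>\rho(w(\mathcal I))-b\ge\varepsilon$. So $\mathcal J$ eventually passes, and $\tilde\Omega_{\mathcal J}-\tilde\Omega_{\mathcal I}\to w(\mathcal J)-w(\mathcal I)>0$.

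*Conclusion.* Take an optimal set that is not tied. Since $f$ increases strictly above $\theta$, the optimal sets of that size in that partition are exactly the heaviest ones. By Lemma 1, one of them is visited for all large $n$. The two items above now show that $\hat{\mathcal I}_{\rm opt}$ and $\mathcal I_{\rm opt}$ are both eventually optimal. This proves (i).

Under the hypothesis of (ii) there is only one optimal set, because every optimal set has $F_{\mathcal I}\to f^*$. It is not tied, since exchanging two blocks of equal weight would produce a second one. So (B) holds, and $\hat{\mathcal I}_{\rm opt}$ and $\mathcal I_{\rm opt}$ both eventually equal this set. ∎

### 3.4. Checking the conditions

To express (A) and (B) in terms of $\nu$, let $t_+=\max\operatorname{supp}\nu$. For $0<y<1/t_+$, put
$$
\psi(y)=\int\frac{ty}{1-ty}\,\nu(dt),\qquad\phi(y)=\int\Big(\frac{ty}{1-ty}\Big)^2\nu(dt),\qquad x(y)=\frac{\gamma+\psi(y)}y .
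$$
Then $y\psi'=\psi+\phi$ and $y^2x'=\phi-\gamma$. By the description of $\operatorname{supp}\mu$ in (Silverstein and Choi, 1995), $x(\cdot)$ maps the interval $\{y:\phi(y)<\gamma\}$ bijectively onto $(b,\infty)$, with inverse $x\mapsto\gamma\int(x-t)^{-1}\mu(dt)$. Hence $h(x(y))=\psi(y)/\gamma$. It follows that $s>\theta$ exactly when $\psi(y)=\gamma/s$ has a solution with $\phi(y)<\gamma$, and then
$$
\rho(s)=x(y),\qquad f(s)=\frac{\gamma-\phi(y)}{\psi(y)+\phi(y)}=(1+s)\frac{\psi(y)}{y\psi'(y)}-1. \tag{8}
$$

**Remark 1** (Condition (A)). Suppose $\int t^2(t_+-t)^{-2}\nu(dt)\ge c$. Then $\phi(y)\to\gamma$ as $s\downarrow\theta$, so $f(\theta)=0$. Thus (A) follows from (7), whatever $u$ is. The integral is infinite when $\nu$ has an atom at $t_+$, and also for the autoregressive correlation simulated by CM.

**Remark 2** (Condition (B)). Under (7) and (A), an optimal set has no block of zero weight. Deleting such a block would lower $\gamma$, and hence $y$. This would raise (8), since $y\psi'/\psi$ is strictly increasing for a power series $\psi$ with positive coefficients. So (B) can fail only if four blocks have the same *positive* limiting energy.

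Condition (B) serves only to prevent the search from skipping the optimal size. It can be dropped if the algorithm, on moving from $\mathcal U$ to $\mathcal U\cup\mathcal I$, adds the new blocks one at a time and visits each intermediate set. The last paragraph of the proof of Lemma 1 shows that a heaviest set of size $k$ is then visited.

**Remark 3** (Uncorrelated samples). If $\nu$ is a point mass, then (7) implies both conditions, so the theorem of CM holds as printed. Remark 1 gives (A). For (B), note that $\phi=\psi^2$, so $f(s)=(s^2-\gamma)_+/(s+\gamma)$. The convex function $(s,\gamma)\mapsto s^2-\gamma-f^*(s+\gamma)$ is thus nonpositive at every union and zero exactly at the optimal ones. The parameters of a tied optimal set are the midpoint of those obtained by deleting and by adding one of the equal blocks. Both resulting sets must therefore be optimal. Hence a largest optimal set is not tied.

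## 4. Two counterexamples

CM claim the first convergence in (i) and the equality in (ii), for some $\varepsilon>0$, without (A) or (B). The following examples satisfy their hypotheses and show that neither condition can be removed.

**Example 1** (A critical optimum). Let $\nu(dt)=3(1-t)^2dt$ on $[0,1]$, and let $T$ be diagonal with the quantiles of $\nu$ as entries. Then $\psi(1-)=1/2$ and $\phi(1-)=1$. For $\gamma>1$, (8) gives $\theta=2\gamma$ and $f(\theta)=2(\gamma-1)/3$.

Take $K=2$, $c=4$, $\omega=8$, and block energies $4+\delta$ and $4-\delta$. For small $\delta>0$, the first block is supercritical with $f<1$, the second has $f=0$, and the full set is critical.

If $N/n$ tended instead to $4-1/j$, the full set would be supercritical. Its objective would then converge almost surely to a number $f_j$, and $f_j\to2$ by (8). Take each $X$ to be a corner of one infinite array. Choose increasing $n_j$ such that, with probability at least $1-2^{-j}$, the objective in the $j$th model is within $1/j$ of $f_j$ for all $n\ge n_j$. Now use the $j$th model for $n_j\le n<n_{j+1}$, with $N=2\lfloor(4-1/j)n/2\rfloor$.

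Then $N/n\to4$, and the objective of the full set tends almost surely to $2$. So the full set is eventually $\mathcal I_{\rm opt}$, with margin $\eta=1/2$. Yet its spectral gap tends to zero by Proposition 1. For every $\varepsilon>0$ it is eventually not selected, and $\limsup\hat F_{\hat{\mathcal I}_{\rm opt}}<1$. Both conclusions of the theorem of CM fail, as does the last assertion of their Proposition 2.

**Example 2** (A tied optimum). Take $K=5$, $N=2n$, and block energies
$$
0.47,\quad0.38,\quad0.38,\quad0.38,\quad0.38 .
$$
Let $T$ be diagonal with entries $1$ and $2$, and $\nu=(1-\kappa)\boldsymbol\delta_1+\kappa\boldsymbol\delta_2$. Consider (8) as $\kappa\downarrow0$, writing $r=\gamma/s$.

- If $r>1$, then $\phi\ge(r-1)^2/\kappa\to\infty$.
- If $r<1$, then $y\to r/(1+r)$ and $\phi\to r^2$.
- If $\gamma>1$, the solution of $\phi(y)=\gamma$ has $y\to1/2$ and $\psi(y)\to1$, so $b\to2(\gamma+1)$.

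For small $\kappa$, the supercritical unions are therefore those with $s>\max(\gamma,\sqrt\gamma)$. These are the triples and quadruples containing block 1. Their values of $f$ and $\rho-b$ tend to $(s^2-\gamma)/(s+\gamma)$ and $(s-\gamma)(1-1/s)$:

| | $s$ | $\gamma$ | limit of $f$ | limit of $\rho-b$ |
|---|---|---|---|---|
| triples | 1.23 | 1.2 | 0.128… | 0.0056… |
| quadruples | 1.61 | 1.6 | 0.309… | 0.0037… |

Fix $\kappa$ small enough to preserve these comparisons. Then (7) and (A) hold, and the optimal sets are the quadruples containing block 1, all of which are tied.

If $\varepsilon$ exceeds their limiting gap, they eventually fail to pass. Otherwise, the first list eventually consists of the six triples containing block 1. By Lemma 2 in Section 6, with probability bounded away from zero its first two members are $\{1,2,3\}$ and $\{1,4,5\}$. The search then jumps from a triple to the full set. So for every $\varepsilon>0$, the difference $\hat F_{\hat{\mathcal I}_{\rm opt}}-F_{\mathcal I_{\rm opt}}$ fails to tend to zero, even in probability.

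## 5. Discussion

The proof of Theorem 1 uses the noise only through rotation invariance and the two limits (2). It never uses the equation defining $\mu$, and it applies unchanged to complex Gaussian data.

The two exclusions differ in nature. Ties are a defect of the search, removed by the small change in Remark 2. A critical optimum is a limitation of any fixed gap test, because the leading eigenvector can remain informative while the gap closes. We have not examined whether a threshold $\varepsilon_n\to0$ can handle that case.

## 6. A technical lemma

This lemma is used only in Example 2.

**Lemma 2.** *In Example 2, the probability that $\{1,2,3\}$ and $\{1,4,5\}$ have the two largest values of $\tilde\Omega$ among the six triples containing block 1 has a positive lower limit.*

*Proof.* These triples share the values of $p$, $s$, $b$ and $\rho=\rho(s)>b$. For each of them, with its own vector $v$, put
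$$
\xi_{\mathcal I}=\frac{T^{-1/2}Y_{\mathcal I}^*v}{\sqrt{1+s}},\qquad R_{\mathcal I}=\frac1nY_{\mathcal I}^*(I_p-vv^*)Y_{\mathcal I},\qquad G_{\mathcal I}(x)=T^{1/2}(x-R_{\mathcal I})^{-1}T^{1/2}.
$$
The vector $\xi_{\mathcal I}$ is standard Gaussian and independent of $R_{\mathcal I}$, whose law does not depend on $\mathcal I$. Since $R_{\mathcal I}\preceq Z^*Z$, the event $\|R_{\mathcal I}\|\le(b+\rho)/2$ has probability tending to one. Now $Y_{\mathcal I}^*Y_{\mathcal I}/n$ is a rank-one perturbation of $R_{\mathcal I}$. The eigenvalue equation and interlacing therefore give, with probability tending to one,
$$
\frac1n\xi_{\mathcal I}^*G_{\mathcal I}(\hat\lambda_1)\xi_{\mathcal I}=\frac1{1+s},\qquad
\frac1{\tilde\Omega_{\mathcal I}}=\frac{\operatorname{tr}R_{\mathcal I}(\hat\lambda_1-R_{\mathcal I})^{-1}}{p-1}+O(1/n).
$$

The norm event above is convex in the Gaussian entries. On it, $n^{-1}\operatorname{tr}G_{\mathcal I}(x)$ and $(p-1)^{-1}\operatorname{tr}R_{\mathcal I}(x-R_{\mathcal I})^{-1}$ are $O(1/n)$-Lipschitz in those entries, uniformly for $x$ in a small complex disc about $\rho$. Let $\tau_n(x)$ and $h_n(x)$ be their means conditional on that event; these do not depend on $\mathcal I$. By Lipschitz extension and Gaussian concentration, the deviations from these means are $O(1/n)$ in $L^2$ on the event. Also,
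$$
\zeta_{\mathcal I}(x)=n^{-1/2}\big(\xi_{\mathcal I}^*G_{\mathcal I}(x)\xi_{\mathcal I}-\operatorname{tr}G_{\mathcal I}(x)\big)
$$
is bounded in $L^2$ there. Cauchy's formula extends these bounds to suprema, and to derivatives, on a smaller disc. Since $\hat\lambda_1\to\rho$, we obtain, with $\zeta_{\mathcal I}=\zeta_{\mathcal I}(\rho)$,
$$
\tau_n(\hat\lambda_1)=\frac1{1+s}-\frac{\zeta_{\mathcal I}+o_P(1)}{\sqrt n},\qquad\frac1{\tilde\Omega_{\mathcal I}}=h_n(\hat\lambda_1)+O_P(1/n).
$$
For real $x$ near $\rho$, both $-\tau_n'$ and $-h_n'$ lie between positive constants. So, outside an event of vanishing probability,
$$
\zeta_{\mathcal I}>\zeta_{\mathcal J}+1\quad\Longrightarrow\quad\tilde\Omega_{\mathcal I}>\tilde\Omega_{\mathcal J}. \tag{9}
$$

It remains to study the joint law of the six variables $\zeta_{\mathcal I}$. Let $e_i$ be the normalized restriction of $u$ to block $i$, extended by zeros, and let $g_i=T^{-1/2}Y^*e_i$. The Gaussian vector $g=(g_1,\dots,g_5)$ has covariance between $I_{5n}$ and $(1+\omega)I_{5n}$. Each $\xi_{\mathcal I}$ is a combination of the $g_i$, $i\in\mathcal I$, with fixed positive coefficients.

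In $R_{\mathcal I}$, replace $vv^*$ by $\sum_{i\in\mathcal I}e_ie_i^*$. On the norm event, this changes $G_{\mathcal I}(\rho)$ by a bounded matrix of rank at most two, independent of $\xi_{\mathcal I}$. It thus changes $\zeta_{\mathcal I}$ by $O_P(n^{-1/2})$. The six new matrices $R_{\mathcal I}$ are jointly independent of $g$. Condition on them, assuming that they satisfy the same norm bound.

For a unit vector $\beta\in\mathbb R^6$, the sum $\sum\beta_{\mathcal I}\zeta_{\mathcal I}$ is now a centered quadratic form in $g$, whose symmetric matrix $A$ has norm $O(n^{-1/2})$. Its cumulant of order $k\ge2$ is $O(n^{1-k/2})$. For $2\le i<j\le5$, the $(i,j)$ block of $A$ is a fixed positive multiple of
$$
n^{-1/2}\beta_{\{1,i,j\}}G_{\{1,i,j\}}(\rho).
$$
Since $G_{\mathcal I}(\rho)\succeq\rho^{-1}I_n$, the variance, which is at least $2\operatorname{tr}A^2$, is bounded below uniformly in $\beta$.

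Every limit point of the conditional law of $(\zeta_{\mathcal I})$ is therefore a centered Gaussian law with covariance between fixed positive multiples of $I_6$. Under all such laws, the probability that two specified coordinates exceed the other four by more than $2$ is bounded below. Together with (9), this proves the lemma. ∎

## References

Bai, Z. D., Silverstein, J. W., 1998. No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. The Annals of Probability 26 (1), 316–345.

Baik, J., Silverstein, J. W., 2006. Eigenvalues of large sample covariance matrices of spiked population models. Journal of Multivariate Analysis 97 (6), 1382–1408.

Bandeira, A. S., Cipolloni, G., Schröder, D., van Handel, R., 2024. Matrix concentration inequalities and free probability II. Two-sided bounds and applications. arXiv:2406.11453.

Benaych-Georges, F., Nadakuditi, R. R., 2011. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. Advances in Mathematics 227 (1), 494–521.

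Bocchi, D., Biroli, G., Cammarota, C., Ricci-Tersenghi, F., 2026. Discontinuous BBP transitions. arXiv:2604.27992.

Bun, J., Bouchaud, J.-P., Potters, M., 2017. Cleaning large correlation matrices: tools from random matrix theory. Physics Reports 666, 1–109.

Couillet, R., Hachem, W., 2013. Fluctuations of spiked random matrix models and failure diagnosis in sensor networks. IEEE Transactions on Information Theory 59 (1), 509–525.

Couillet, R., McKay, M., n.d. Optimal block-sparse PCA for high dimensional correlated samples. Manuscript.

Edmonds, J., 1971. Matroids and the greedy algorithm. Mathematical Programming 1, 127–136.

Johnstone, I. M., Lu, A. Y., 2009. On consistency and sparsity for principal components analysis in high dimensions. Journal of the American Statistical Association 104 (486), 682–693.

Ledoux, M., 2001. The Concentration of Measure Phenomenon. American Mathematical Society, Providence, RI.

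Noiry, N., 2019. Spectral measures of spiked random matrices. arXiv:1903.11731.

Paul, D., 2007. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. Statistica Sinica 17, 1617–1642.

Silverstein, J. W., Bai, Z. D., 1995. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. Journal of Multivariate Analysis 54 (2), 175–192.

Silverstein, J. W., Choi, S.-I., 1995. Analysis of the limiting spectral distribution of large dimensional random matrices. Journal of Multivariate Analysis 54 (2), 295–309.

Yuan, X.-T., Zhang, T., 2013. Truncated power method for sparse eigenvalue problems. The Journal of Machine Learning Research 14, 899–925.
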